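# A Sharp Approximation Threshold for the Subproblems of Bi-orthogonal Nonnegative Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard nonnegative matrix factorization, the best update of one factor can be found by convex optimization. Orthogonality penalties destroy this property, and Mirzal's algorithm for bi-orthogonal tri-factorization only requires that an update does not increase the objective. We determine how good a polynomial-time update can be. Let $\beta$ be the penalty weight, let $\lambda$ be the smallest eigenvalue of the Gram matrix of the fixed factors, and let $\kappa=2\beta/\lambda$. For every $\kappa>1$, the one-factor subproblem can be approximated within $\kappa^2/(2\kappa-1)$, and every smaller ratio is NP-hard. We also find the exact worst-case ratio of its stationary points, which is finite only for $\kappa<4$. Finally, the subproblem can be solved to any precision when its optimal value is at most $\lambda^2/(8\beta)$. This level is sharp already for two clusters.

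## 1 Introduction

Given a data matrix $A\in\mathbb R_+^{M\times N}$, the nonnegative matrix factorization (NMF) [1] looks for nonnegative matrices $B$ and $C$ of small inner dimension that solve

$$\min_{B\ge0,\;C\ge0}\ \tfrac12\|A-BC\|^2 .$$

Here $\|\cdot\|$ is the Frobenius or Euclidean norm and $\ge$ is entrywise; we reserve $\succeq$ for the positive semidefinite order. The problem is NP-hard [2], even with inner dimension two [3]. With one factor fixed, however, it is a convex least squares problem. Alternating nonnegativity-constrained least squares (ANLS) methods [4] exploit this by minimizing over each factor in turn.

For clustering, Ding et al. [5] required the factors to be orthogonal and proposed the bi-orthogonal nonnegative matrix tri-factorization (BNMtF). Mirzal [6, 7] replaced the orthogonality constraints by penalties. He remarked, without a formal statement, that orthogonality does not fit the ANLS framework, and designed damped updates that aim at a stationary point. Later work on the two-factor model also uses local methods. Asadi and Povh [8] formulate exact block minimization and treat the blocks by projected gradients. Ahookhosh et al. [9] and Hien et al. [10] minimize Bregman surrogates and prove convergence to stationary points. Jiang et al. [11] develop exact penalties for the hard constraints. The hardness results in [2, 3] need both factors to vary. We know of no earlier approximation guarantee or hardness of approximation for the penalized one-factor subproblem.

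In this paper we turn Mirzal's remark into matching upper and lower bounds. Section 2 gives the exact quality of a stationary point of the subproblem, and section 3 gives a better update. Section 4 contains the main result: no polynomial-time update has a better ratio unless $\mathsf P=\mathsf{NP}$. The formal statements and proofs are in the appendix.

## 2 The subproblems of BNMtF

The penalized objective in [7] is

$$J(B,S,C)=\tfrac12\|A-BSC\|^2+\tfrac\alpha2\|CC^T-I\|^2+\tfrac\beta2\|B^TB-I\|^2,$$

where $B\in\mathbb R_+^{M\times P}$, $S\in\mathbb R_+^{P\times P}$, $C\in\mathbb R_+^{P\times N}$ and $\alpha,\beta>0$. Minimization over $S$ is convex. Minimization over $B$, with $W=SC$ fixed, is the *subproblem*

$$F^*=\min_{B\ge0}F(B),\qquad F(B)=\tfrac12\|A-BW\|^2+\tfrac\beta2\|B^TB-I\|^2 . \tag{1}$$

After transposition, minimization over $C$ has the same form. So does the penalized subproblem of uni-orthogonal NMF [6]. Put

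$$\lambda=\lambda_{\min}(WW^T),\qquad \kappa=\frac{2\beta}{\lambda}.$$

We assume $\lambda>0$. The number $\kappa$ compares the negative curvature of the penalty with the positive curvature of the data term.

The Karush-Kuhn-Tucker (KKT) conditions of (1) are

$$B\ge0,\qquad \nabla F(B)\ge0,\qquad \nabla F(B)\odot B=0, \tag{2}$$

where $\odot$ is the entrywise product and

$$\nabla F(B)=(BW-A)W^T+2\beta B(B^TB-I).$$

The gradient printed in [7] has $\beta$ in place of $2\beta$, so it corresponds to half the penalty weight. Nothing below depends on the convergence proof in [7].

Conditions (2) hold at every stationary point of $J$. In the standard NMF they imply that $B$ is optimal for the fixed factor. With the penalty they only imply $F(B)\le\rho_s(\kappa)F^*$ for $\kappa<4$, where

$$\rho_s(\kappa)=\begin{cases}1,&\kappa\le1,\\[2pt] 1+\dfrac{81(\kappa-1)^2}{(4-\kappa)^2(8\kappa-5)},&1<\kappa<4.\end{cases} \tag{3}$$

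Theorem 1 shows that this bound is attained by a solution of (2). For $\kappa\ge4$, conditions (2) give no finite bound.

## 3 An optimal approximation algorithm for the subproblem

We say that an algorithm has *ratio* $r$ if, given rational data and $\delta>0$, it returns $B\ge0$ with $F(B)\le rF^*+\delta$ in time polynomial in the input length and $\log(1/\delta)$. It is *exact* if it has ratio 1.

Replace $B^TB$ by a symmetric variable $Z$ and define

$$\Psi(B,Z)=\tfrac12\|A\|^2-\langle AW^T,B\rangle+\tfrac12\langle WW^T,Z\rangle+\tfrac\beta2\|Z-I\|^2 .$$

This function is convex, and $\Psi(B,B^TB)=F(B)$. The lifting is the usual semidefinite relaxation for quadratic matrix problems [12]. Using the curvature of a data term to convexify a spectral penalty is also a known idea; see, e.g., [13]. Our contribution is the ratio and its optimality.

> **Algorithm 1: A convex update for $B$.**
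>
> 1. Minimize $\Psi(B,Z)$ over the convex set $\{B\ge0,\ Z\succeq B^TB\}$ to the required precision.
> 2. Return the computed $B$ or the current iterate, whichever has the smaller value of $F$.

Step 2 keeps the nonincreasing property. By theorem 2, the algorithm has ratio

$$\rho(\kappa)=\begin{cases}1,&\kappa\le1,\\[2pt] \dfrac{\kappa^2}{2\kappa-1},&\kappa>1.\end{cases} \tag{4}$$

For every $\kappa$, it is also exact on the instances with

$$F^*\le\frac{\lambda^2}{8\beta}. \tag{5}$$

**Table 1.** Worst-case values of $F(B)/F^*$.

| $\kappa$ | $\le1$ | 1.5 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| KKT point of (1) | 1 | 1.463 | 2.841 | 18.05 | $\infty$ | $\infty$ |
| Best polynomial-time ratio, if $\mathsf P\ne\mathsf{NP}$ | 1 | 1.125 | 1.333 | 1.8 | 2.286 | 5.263 |

## 4 Hardness results

Both lower bounds hold for every fixed rational $\beta>0$, and both use $C=I$. The other outer factor is therefore exactly orthogonal, and $F$ equals the whole objective $J$.

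### 4.1 The approximation ratio

Theorem 5 shows that, for every $\kappa_0>1$, any ratio below $\rho(\kappa_0)$ is NP-hard on the instances with $\kappa\le\kappa_0$. Thus hardness of approximation begins as soon as the convexity condition $\kappa\le1$ is relaxed. With no restriction on $\kappa$, every constant ratio is NP-hard.

It also follows that no polynomial-time update always removes a fixed fraction of the excess $F(B)-F^*$ on these instances, unless $\mathsf P=\mathsf{NP}$. A constant number of such updates after algorithm 1 would give a ratio below $\rho(\kappa_0)$.

The reduction starts from Label Cover. Deriving hard quadratic programs from two-prover games is due to earlier authors, including Bellare and Rogaway [14]; Brieden [15] proved inapproximability of norm maximization over polytopes. To reach the constant in (4), we must turn one hidden vector of large norm into a nonnegative matrix whose Gram matrix is almost a multiple of the identity. We do this with pairwise independent copies of the vector, and we enforce all linear constraints through one nonnegative matrix $S$.

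### 4.2 Exact minimization with two clusters

Theorem 6 shows that the level in (5) cannot be multiplied by any constant larger than 1. This holds with $P=2$ and with $\kappa$ arbitrarily close to 1. Without a restriction on $F^*$, exact minimization is NP-hard even when the condition number of the $2\times2$ matrix $S$ is arbitrarily close to 1.

## 5 Conclusions

The exact block minimization of ANLS extends to penalized BNMtF when $\kappa\le1$ or when (5) holds. Otherwise, assuming $\mathsf P\ne\mathsf{NP}$, the best polynomial-time guarantee in terms of $\kappa$ is $\kappa^2/(2\kappa-1)$. This is strictly better than what the KKT conditions of the subproblem guarantee. The lower bounds are worst-case statements about one factor with the others given; they do not determine the approximability of $J$ over all three factors. The best ratio under an additional constant bound on the condition number of $W$ also remains open.

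## Appendix A: Approximation analysis

Four statements have to be proven:

1. KKT points satisfy (3), and this bound is attained.
2. Algorithm 1 has ratio (4) and is exact under (5).
3. Every smaller ratio is NP-hard.
4. The level in (5) cannot be raised.

Dividing $A$ and $W$ by $\sqrt\lambda$ gives $F=\frac\lambda2f$, where

$$f(B)=\|A-BW\|^2+\tfrac\kappa2\|B^TB-I\|^2,\qquad WW^T\succeq I. \tag{6}$$

We work with $f$ and write $f^*$ for its minimum over $B\ge0$. Condition (5) becomes $f^*\le1/(2\kappa)$.

For the lower bounds we go in the other direction. Given a rational $\beta>0$ and $\kappa_0>1$, choose a rational $\omega>0$ such that $\kappa=2\beta/\omega^2$ lies in $(1,\kappa_0]$, as close to $\kappa_0$ as desired. We construct nonnegative rational data for (6) with $W$ square. The BNMtF instance with data $\omega A$, $S=\omega W$ and $C=I$ then has $J=F=\omega^2f/2$, and its parameter $2\beta/\lambda$ is at most $\kappa$.

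Auxiliary symbols are local to each subsection.

### A.1 The quality of KKT points

**Theorem 1.** *If $\kappa<4$ and $B$ satisfies (2), then $F(B)\le\rho_s(\kappa)F^*$. For each $\kappa\in(1,4)$, equality holds on an instance with $M=N=P=2$ and $F^*>0$. For each $\kappa\ge4$, an instance of the same size has a KKT point with $F(B)>F^*=0$.*

*Proof.* If $\kappa\le1$, then

$$f(B)=\big(\|A-BW\|^2-\|B\|^2\big)+(1-\kappa)\|B\|^2+\tfrac\kappa2\|B^TB\|^2+\tfrac{\kappa P}2$$

is convex, because $\|B^TB\|^2$ is the fourth power of the Schatten 4-norm. KKT points are then optimal.

Let $1<\kappa<4$ and set

$$\tau=\frac{\kappa-1}{3\kappa},\quad k=1-4\tau,\quad h=8\kappa k,\quad \theta=\frac h{12},\quad \varepsilon=\frac{27\tau^2}{k^2(1+8\kappa\tau)} .$$

Then $0<\tau<1/4$, $0<h<8$ and $1+\varepsilon=\rho_s(\kappa)$. Take any $B'\ge0$ and put $\Delta=B'-B$. Conditions (2) give $\langle\nabla f(B),\Delta\rangle\ge0$, so it suffices to prove

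$$(1+\varepsilon)f(B')-f(B)-(1+\varepsilon\theta)\langle\nabla f(B),\Delta\rangle\ge0. \tag{7}$$

With $R=BW-A$, the data term contributes

$$\varepsilon\|R+(1-\theta)\Delta W\|^2+\big(1+\varepsilon\theta(2-\theta)\big)\|\Delta W\|^2\ \ge\ \big(1+\varepsilon\theta(2-\theta)\big)\|\Delta\|^2$$

to the left side of (7). This lower bound and the penalty terms are unchanged when $B$ and $B'$ are multiplied on the right by the same orthogonal matrix. We may therefore assume that $B^TB$ is diagonal.

Discard the squares of the off-diagonal entries of $B'^TB'-I$. What remains is a sum of terms $\frac\kappa2(q_0+\varepsilon q_1)$, one for each pair of corresponding columns $b,b'$. With $d=b'-b$, these are given by

$$\begin{aligned}
q_0&=\tfrac2\kappa\|d\|^2+(\|b'\|^2-1)^2-(\|b\|^2-1)^2-4(\|b\|^2-1)\,b^Td,\\
q_1&=\tfrac2\kappa\theta(2-\theta)\|d\|^2+(\|b'\|^2-1)^2-4\theta(\|b\|^2-1)\,b^Td .
\end{aligned}$$

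For fixed norms of $b$ and $b'$, both expressions are affine in $b^Tb'$. It is thus enough to prove $q_0+\varepsilon q_1\ge0$ for collinear vectors, that is, for real numbers $b,b'$.

Write $b=x-y$, $b'=x+2y$ and $z=y^2-\tau$. Expansion gives

$$\begin{aligned}
q_0&=27(2x^2y^2+z^2)-27\tau^2,\\
q_1&=k^2(1+8\kappa\tau)+(x^2+4xy+4z)^2-2kx^2-h(x^3y-3x^2y^2+3xyz-z^2).
\end{aligned}$$

In the second line, the remaining terms $(h/\kappa-8k)xy$ and $\big(12k(2-\theta)-8k-h(1-2\tau)\big)z$ vanish because $\kappa(1-3\tau)=1$. The constants cancel in $q_0+\varepsilon q_1$ by the choice of $\varepsilon$.

Put $\nu=k/\tau>0$. We have

$$27/\varepsilon=\nu^2+\nu h,\qquad h(\nu+1)=8\nu,\qquad kx^2=\nu(x^2y^2-x^2z).$$

These identities yield

$$\frac{q_0}{\varepsilon}+q_1=\Big(x^2+\big(4-\tfrac h2\big)xy+(4+\nu)z\Big)^2+\Big(2\nu^2+14\nu+5h-\tfrac{h^2}4\Big)x^2y^2 .$$

The right side is nonnegative since $0<h<8$. This proves (7).

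For the examples, define

$$Q(b)=\frac12\begin{pmatrix}1+b&1-b\\1-b&1+b\end{pmatrix},$$

which is nonnegative for $|b|\le1$. Take $W=I$ and $A=Q(a)$. All these matrices have the same eigenvectors, and $Q(b)$ has eigenvalues $1$ and $b$. Hence

$$f(Q(b))=\varphi(b):=(b-a)^2+\tfrac\kappa2(b^2-1)^2,$$

and $\nabla f(Q(b))=0$ whenever $\varphi'(b)=0$.

For $1<\kappa<4$, let $t=\sqrt\tau<1/2$ and $a=2\kappa t^3<1$. Then $\varphi'(b)=2\kappa(b+t)^2(b-2t)$, so $Q(-t)$ is a KKT point. Moreover,

$$\varphi(2t)=\tfrac\kappa2k^2(1+8\kappa\tau),\qquad \varphi(-t)-\varphi(2t)=\tfrac{27}2\kappa\tau^2 .$$

Thus $f(Q(-t))=(1+\varepsilon)f(Q(2t))>0$. Together with the upper bound, this gives equality.

For $\kappa\ge4$, let $a=1$. Then $f^*=\varphi(1)=0$, while $\varphi'(b)=2(b-1)\big(1+\kappa b(b+1)\big)$ has a root in $(-1,0)$, where $\varphi>0$. ∎

### A.2 The ratio of algorithm 1

**Theorem 2.** *Algorithm 1 has ratio $\rho(\kappa)$, and it is exact on the instances that satisfy (5).*

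*Proof.* For a feasible pair $(B,Z)$, put $Y=Z-B^TB\succeq0$. In the original units,

$$\Psi(B,Z)=\tfrac12\|A-BW\|^2+\tfrac12\langle WW^T,Y\rangle+\tfrac\beta2\|Z-I\|^2. \tag{8}$$

The minimum of $\Psi$ is at most $F^*\le F(0)$. By (8), we may therefore add the constraint $Z\preceq(2+2F(0)/\beta)I$. The feasible set is then a bounded convex set with polynomial-time separation. It contains a ball of inverse polynomial radius around $(\mathbf 1\mathbf 1^T/(2MP),I)$. The ellipsoid method minimizes a convex quadratic over such a set to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$ [16, chapter 4]. A nearly feasible output is made feasible by moving it slightly toward the center of the ball.

Now use the normalization (6), and write $\hat\Psi=2\Psi/\lambda$. Let $u_1,\dots,u_P\le1$ be the eigenvalues of $I-B^TB$. In a corresponding eigenbasis, the diagonal entries of $Y$ are nonnegative. Use $\langle WW^T,Y\rangle\ge\operatorname{tr}Y$ and keep only the diagonal of $Z-I$. Then (8) gives

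$$\hat\Psi(B,Z)\ge\|A-BW\|^2+\sum_{i=1}^P\psi(u_i),$$

where

$$\psi(u)=\min_{y\ge0}\Big\{y+\tfrac\kappa2(u-y)^2\Big\}=\begin{cases}\frac\kappa2u^2,&u\le1/\kappa,\\[2pt] u-\frac1{2\kappa},&u\ge1/\kappa.\end{cases}$$

If $\kappa>1$, the quotient $\frac\kappa2u^2/\psi(u)$ increases on $[1/\kappa,1]$ from $1$ to $\kappa^2/(2\kappa-1)$. So, for every $\kappa$, we have $\frac\kappa2u^2\le\rho(\kappa)\psi(u)$ for all $u\le1$. It follows that $f(B)\le\rho(\kappa)\hat\Psi(B,Z)$. Since $\min\hat\Psi\le f^*$, the ratio is proven.

Suppose next that $f^*\le1/(2\kappa)$ and $\hat\Psi(B,Z)\le f^*+\delta$. Then $u_i\le1/\kappa+\delta$ for every $i$. Because $\frac\kappa2u^2-\psi(u)=\frac\kappa2\max(u-1/\kappa,0)^2$, we obtain

$$f(B)\le f^*+\delta+\tfrac\kappa2P\delta^2 .$$

The error can be made as small as required in polynomial time, since $|\log\lambda|$ is polynomially bounded for rational data. ∎

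### A.3 Optimality of the ratio

A Label Cover instance consists of a bipartite graph with $m$ edges, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u_e,w_e)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u_e$ to the label of $w_e$. We use the following consequence of the PCP and parallel repetition theorems [17, 18].

> For every $\eta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where no labeling satisfies more than $\eta m$ edges.

Fix a rational $\eta\in(0,1/24)$ and such an instance. Vectors of variables in this subsection are row vectors.

**The linear system.** Let $x\in\mathbb R^d_+$ have one coordinate $x_{u,a}$ for each vertex $u$ and label $a$. Consider the equations

$$\sum_a x_{u,a}=1\ \text{ for every vertex }u,\qquad x_{w_e,c}-\sum_{a:\,\pi_e(a)=c}x_{u_e,a}=0\ \text{ for all }e,c. \tag{9}$$

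Write them as $xK=k$. Define $y(x)\in\mathbb R^n$, with $n=m|\Sigma|$, by $y(x)_{e,c}=x_{w_e,c}$. For every nonnegative solution of (9), the entries of $y(x)$ sum to $m$, and $\|y(x)\|^2\le m$. In a YES instance, a satisfying labeling gives a solution for which $y(x)$ is a 0/1 vector with $m$ ones.

In a NO instance, by contrast,

$$x\ge0,\quad \|xK-k\|_\infty\le\eta\quad\Longrightarrow\quad\|y(x)\|^2\le5\eta m. \tag{10}$$

To see this, put $s_u=\sum_ax_{u,a}\in[\frac12,\frac32]$. Label the vertices independently, giving $u$ the label $a$ with probability $x_{u,a}/s_u$. For an edge $e=(u,w)$,

$$s_us_w\Pr[e\text{ is satisfied}]\ \ge\ \sum_cx_{w,c}(x_{w,c}-\eta).$$

Hence $\sum_cx_{w,c}^2\le3\Pr[e\text{ is satisfied}]+2\eta$. Summing over the edges proves (10).

Find a nonnegative solution $x^\circ$ of (9) by linear programming. If there is none, the instance is a NO instance and nothing more is needed.

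**The candidate factors.** Choose a prime $p\ge\max(n,m^2/\eta)$ of polynomial magnitude, and put $R=p(p-1)$. Identify the $n$ coordinates of $y$ with distinct elements of $\mathbb F_p$. Number the affine bijections of $\mathbb F_p$ by $j=1,\dots,R$. Let $y_j(x)\in\mathbb R^p$ be obtained by moving the coordinates of $y(x)$ according to the $j$-th bijection and filling the other positions with zeros.

Put $g=1-1/\kappa$ and $\theta=1/(p^2d)$. Choose a rational $\gamma\in(0,1)$ of polynomial length such that

$$(1-\eta)g\ \le\ g':=\gamma^2m(p-1)\ \le\ g .$$

The factor $B$ has $p$ *main* columns followed by $R$ blocks of $d$ auxiliary columns, so $P=p+Rd$. It has $R$ *main* rows followed by $Rd$ auxiliary rows. Define

$$B(x)=\begin{pmatrix}V(x)&\theta X(x)\\0&I\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad B^\circ=B(x^\circ).$$

Row $j$ of $V(x)$ is $\gamma y_j(x)$. Row $j$ of $X(x)$ contains $x$ in block $j$ and zeros elsewhere. Every nonnegative solution of (9) satisfies

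$$\|V(x)\|^2\le pg'\le p,\qquad \theta^2\|X(x)\|^2\le p^{-2}. \tag{11}$$

**The data.** Write a general row of $B$ as $b=(v,z_1,\dots,z_R)$, with $v\in\mathbb R^p$ and $z_i\in\mathbb R^d$. Let $E$ be the matrix of the linear map

$$bE=\Big(v\mathbf 1,\ \ \theta^{-1}z_1K,\ \dots,\ \theta^{-1}z_RK,\ \ v-\gamma\sum_{i=1}^Ry_i(z_i/\theta)\Big). \tag{12}$$

Let $x$ solve (9). On main row $j$ of $B(x)$, the first component of (12) is $\gamma m$. The component for $z_j$ is $k$, and all other components are zero. Thus $B(x)E$ does not depend on the solution $x$. Neither does the vector of row sums $B(x)\mathbf 1$.

Let $h$ be the largest absolute value of an entry of $EE^T$, and set

$$\Gamma=EE^T+h\mathbf 1\mathbf 1^T,\qquad \zeta=\frac{\gamma\eta}{2Pm},\qquad L=\frac{12\kappa P}{\zeta^2},$$

$$W=I+L\Gamma,\qquad A=D+LB^\circ\Gamma .$$

The matrix $\Gamma$ is nonnegative and positive semidefinite. Therefore $A\ge0$, $W\ge0$ and $WW^T\succeq I$. The construction takes polynomial time. For every $B$,

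$$A-BW=(D-B)+L(B^\circ-B)\Gamma, \tag{13}$$

and the last term vanishes when $B=B(x)$ for a solution $x$ of (9).

**Theorem 3.** *In a YES instance, $f^*\le p\big(1-\frac1{2\kappa}+4\kappa\eta\big)$.*

*Proof.* Let $x$ come from a satisfying labeling, and write $V=V(x)$ and $X=X(x)$.

Exactly $p-1$ affine bijections map a given point to a given point. Exactly one maps a given ordered pair of distinct points to another such pair. Hence the diagonal entries of $V^TV$ equal $g'$, and its off-diagonal entries equal $\gamma^2m(m-1)\le m/(p-1)$. It follows that

$$\|V\|^2=pg',\qquad \|V^TV-I\|^2\le p(1-g')^2+2m^2 .$$

By (13) and (11),

$$\begin{aligned}
f(B(x))&=\|V\|^2+\theta^2\|X\|^2+\tfrac\kappa2\Big(\|V^TV-I\|^2+2\theta^2\|V^TX\|^2+\theta^4\|X^TX\|^2\Big)\\
&\le p\Big(g'+\tfrac\kappa2(1-g')^2\Big)+\kappa m^2+1+\kappa .
\end{aligned}$$

We have

$$g'+\tfrac\kappa2(1-g')^2=1-\tfrac1{2\kappa}+\tfrac\kappa2(g-g')^2.$$

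The claim now follows from $|g-g'|\le\eta$ and $1\le m^2\le\eta p$. ∎

**Theorem 4.** *In a NO instance, $f^*\ge\frac{\kappa p}2(1-24\eta)$.*

*Proof.* It suffices to consider $B\ge0$ with $f(B)\le\kappa p/2$. Then $\|B^TB-I\|^2\le p$, so $\|B\|^2\le P+\sqrt{Pp}\le2P$. We also have $\|D\|^2\le P$ and, by (11), $\|B^\circ\|^2\le2P$. Equation (13) gives

$$L\|(B-B^\circ)\Gamma\|\le\sqrt{\kappa p/2}+\|D\|+\|B\|\le4\sqrt{\kappa P}.$$

Since $\Gamma\succeq EE^T$ and $\|B-B^\circ\|\le3\sqrt P$,

$$\|(B-B^\circ)E\|^2\le\big\langle(B-B^\circ)\Gamma,\,B-B^\circ\big\rangle\le\frac{12\kappa P}L=\zeta^2. \tag{14}$$

We use (14) to bound the main part $v$ of each row of $B$. In an auxiliary row, the first component of (12) gives $\|v\|\le v\mathbf 1\le\zeta$.

Consider main row $j$. For $i\ne j$, the vector $z_i/\theta$ is nonnegative and has total weight at most $\zeta$ at each vertex. Hence $\|y_i(z_i/\theta)\|\le m\zeta$. The vector $z_j/\theta$ satisfies the hypothesis of (10), because $\zeta\le\eta$. The last component of (12) therefore gives

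$$\|v\|\le\gamma\sqrt{5\eta m}+\gamma Rm\zeta+\zeta\le(\sqrt5+1)\gamma\sqrt{\eta m}.$$

Let $G=B^TB$. Summing over all rows, we obtain

$$\sum_{i=1}^pG_{ii}\le11R\gamma^2\eta m+Rd\zeta^2\le12\eta p .$$

Consequently,

$$f(B)\ge\frac\kappa2\sum_{i=1}^p(1-G_{ii})^2\ge\frac\kappa2\Big(p-2\sum_{i=1}^pG_{ii}\Big)\ge\frac{\kappa p}2(1-24\eta).\qquad∎$$

The two estimates combine into the main lower bound.

**Theorem 5.** *Fix a rational $\beta>0$, a number $\kappa_0>1$, and $1\le r<\kappa_0^2/(2\kappa_0-1)$. Unless $\mathsf P=\mathsf{NP}$, no algorithm has ratio $r$ on the instances of (1) with $\kappa\le\kappa_0$, even if $C=I$.*

*Proof.* As $\eta\to0$ and $\kappa\to\kappa_0$, the quotient of the bounds in theorems 4 and 3 tends to

$$\frac{\kappa_0/2}{1-1/(2\kappa_0)}=\frac{\kappa_0^2}{2\kappa_0-1}.$$

Choose the constants $\eta$ and $\kappa$ so that the quotient exceeds $r$. An algorithm of ratio $r$, run with a sufficiently small constant $\delta$, then distinguishes YES instances from NO instances. ∎

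### A.4 Optimality of the level of exactness

**Theorem 6.** *Fix a rational $\beta>0$ and numbers $\kappa_0>1$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, there is no exact algorithm for the instances with $P=2$, $C=I$ and $\kappa\le\kappa_0$. This remains true under either one of the following additional restrictions:*

*(a) $F^*\le(1+\varepsilon)\lambda^2/(8\beta)$;*

*(b) the condition number of $S$ is at most $1+\varepsilon$.*

*Proof.* We reduce from Partition, which is NP-complete [19]. Given positive integers $w_1,\dots,w_n$ with sum $T$, the question is whether some subset has sum $T/2$.

We first fix constants that do not depend on this input. Take rational $r,s>1$ and $\ell>0$ with

$$\ell^2=(r^2-1)(s^2-1),\qquad r^2<\min(\kappa,5/4).$$

Such triples arise by taking $r$ and $s$ of the form $(t+1/t)/2$ with rational $t>1$. Put

$$W=\begin{pmatrix}r&\ell\\0&s\end{pmatrix},\qquad \mu=\frac s\ell,\qquad g=1-\frac{r^2}\kappa .$$

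Since $\det W=rs$ and $\|W\|^2=1+r^2s^2$, the singular values of $W$ are $1$ and $rs$. Also $\mu^2>1/(r^2-1)>4$. Choose $c\ge0$ with $c^2<g$, taking $c=0$ if $\ell<r$, and put $d=g-c^2\in(0,1)$.

Index the rows by $0,\dots,n+1$, and define $a\ge0$ by

$$a_0=c,\qquad a_i^2=\frac{2dw_i}T\quad(1\le i\le n),\qquad a_{n+1}^2=\mu^2-d .$$

Let $A$ have the two nonnegative columns $rc\,e_0$ and $\ell a-(r^2c/\ell)e_0$, where $e_0$ is the unit vector of row 0. We round $A$ at the end.

For $B=(b_1,b_2)$, put $u=b_1+\mu b_2$ and $G=B^TB$. The columns of $BW$ are $rb_1$ and $\ell u$. Completing the square in $G_{11}$ gives

$$f(B)=f_0+2r^2c\mu B_{02}+\ell^2\|u-a\|^2+\tfrac\kappa2\|G-\operatorname{diag}(g,1)\|^2, \tag{15}$$

where

$$f_0=r^2d+\frac{r^4}{2\kappa}+\frac{r^4c^2}{\ell^2}.$$

All terms in (15) are nonnegative.

Suppose a subset has sum $T/2$. Use the row $(a_i,0)$ for $i$ in this subset and for $i=0$. Use $(0,a_i/\mu)$ for all other rows. Then $u=a$, $B_{02}=0$ and $G=\operatorname{diag}(g,1)$, so $f^*=f_0$.

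Conversely, suppose $f(B)\le f_0+\delta^2$ for a small $\delta>0$. The implied constants below depend only on the fixed parameters. By (15), the quantities $\|u-a\|$, $|G_{11}-g|$ and $G_{12}$ are $O(\delta)$. Let $\mathcal I=\{i:B_{i1}\ge\mu B_{i2}\}$. Then

$$0\le u_i^2-B_{i1}^2\le3\mu B_{i1}B_{i2}\quad(i\in\mathcal I),\qquad B_{i1}^2\le\mu B_{i1}B_{i2}\quad(i\notin\mathcal I).$$

Hence $\big|\sum_{i\in\mathcal I}u_i^2-G_{11}\big|\le3\mu G_{12}$. Since $\|a\|^2=g+\mu^2$ is constant, it follows that $\sum_{i\in\mathcal I}a_i^2=g+O(\delta)$.

If $c>0$, then (15) also gives $B_{02}=O(\delta^2)$, so $0\in\mathcal I$ for small $\delta$. If $c=0$, row 0 contributes nothing to the sum. In both cases,

$$\sum_{i\in\mathcal I\setminus\{0\}}a_i^2=d+O(\delta).$$

When no partition exists, every such sum differs from $d$ by at least $d/T$. This includes the sums that contain $a_{n+1}^2>3$. Therefore $f^*\ge f_0+c_1/T^2$ for a constant $c_1>0$.

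On every instance, we can use $(a_i,0)$ for $i\le n$ and $(0,a_{n+1}/\mu)$ for the last row. This gives $G=\operatorname{diag}(g+d,\,1-d/\mu^2)$, so

$$f^*\le f_0+\kappa d^2. \tag{16}$$

Replacing $A$ by $A'$ changes $\sqrt{f^*}$ by at most $\|A-A'\|$. We can therefore round $A$ to a nonnegative rational matrix of polynomial length, changing $f^*$ by an arbitrarily small fixed fraction of $c_1/T^2$. An exact algorithm applied to the rounded instance decides Partition.

For (a), take $r$ close to 1. Then take $s$ so large that $\ell$ is large, and take $c^2$ close to $g$. The right side of (16) tends to $1/(2\kappa)$. It can thus be made strictly smaller than $(1+\varepsilon)/(2\kappa)$, and sufficiently fine rounding preserves this bound.

For (b), take $c=0$ and $s=r$ close to 1. The condition number is then $r^2\le1+\varepsilon$. ∎
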